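# Distribution-Free Functional Mixed Membership Models: Individual Trajectories from One Curve per Subject

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional mixed membership models represent each curve as a convex combination of $K$ random features. When the feature means depend on age, these models are used to draw developmental trajectories for individuals who were observed only once. In this manuscript, we study when this is justified without parametric assumptions. The feature means are unknown functions of the covariates, the features need not be Gaussian, and the allocations follow an unknown law that may itself change with the covariates. When the feature means drift through infinitely many directions, as a moving spectral peak does, we characterize all models that generate the same cross-sectional data. If the feature covariances are linearly independent, the only remaining ambiguity is one constant change of coordinates, which separability reduces to a permutation of the labels. A single cross-section therefore distinguishes the development of individuals from changes in the composition of the population. On a finite grid, six moments recover the mean, covariance, and allocation structure at the minimax rate for estimating the population mean alone. For linear covariate effects, which do not drift, we find the exact condition under which individual-level inference is free of distributional assumptions. With one covariate, it holds for two features and fails for three or more.

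## 1 Introduction

Mixed membership models explain heterogeneity by letting each subject share in several latent features. In the functional model of Marco et al. (2024a), the features are dependent Gaussian processes, so a subject's allocation affects both the mean and the covariance of the observed curve. Marco et al. (2024b) let the feature means depend linearly on covariates. Taking a child's allocation to be fixed over time, they infer individual developmental trajectories of alpha oscillations from one electroencephalogram (EEG) per child.

This inference faces two obstacles. A single curve does not reveal how much of its shape is due to its allocation and how much to random fluctuation. Moreover, older children may differ from younger ones because each child develops, or because different kinds of children were recruited at different ages. Lemma 2.1 of Marco et al. (2024b) addresses neither obstacle, since it concerns the Gaussian law of each individual curve, from which only one draw is available. The consistency theory of Marco et al. (2024a) conditions on the allocations.

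Related identifiability results rely on parametric kernels or on independence. Dharmawan and Chin (2026) treat two independent scalar Gaussian features with Beta allocations, and Chakraborty and Nguyen (2026) study low-dimensional signals with additive noise. Even Gaussian kernels do not suffice in general when locations and scales are both mixed (Nguyen and Nguyen, 2026). Unknown noise laws have been handled through conditionally independent measurements (Hu and Schennach, 2008; Allman et al., 2009), or through noise that has independent blocks and is independent of the signal (Gassiat et al., 2022). In a functional mixed membership model, the noise is correlated along the whole curve and depends on the signal.

A separate literature infers dynamics from cross-sections. Pierson et al. (2019) identify individual rates of aging when the latent and noise laws are known. Guan et al. (2026) show that rotational symmetry is the obstruction to identifying a linear diffusion from its marginals. Lagemann et al. (2026) use observed context to assign subjects to dynamical regimes. Random coefficient models can be identified when the regressors are known and independent of the coefficients (Gaillac and Gautier, 2021). To our knowledge, no earlier result allows the covariate effects and the latent-dependent noise law to be unknown while the latent law also varies freely with the covariates.

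We show that two properties of the EEG application remove both obstacles. The alpha peak moves with age, so the signal keeps entering new directions, whereas the noise moments of any given order remain in a finite-dimensional space. This separates signal from noise at each age. In addition, each feature has its own covariance, which does not change with age. The covariance then acts as a common scale on which allocations at different ages, or in different diagnostic groups, can be compared.

Section 2 specifies the model, characterizes its identified set, and treats linear covariate effects. Section 3 establishes stability and optimal rates. Section 4 verifies the assumptions for a moving alpha peak, and Section 5 discusses limitations. Proofs are in the Supplemental Materials.

## 2 A Distribution-Free Covariate Adjusted Model

### 2.1 Model Specification

Let $K\ge2$ and $d=K-1$. Write $H=\{z\in\mathbb R^K:\mathbf 1^\top z=1\}$, and let $\Delta\subset H$ be the unit simplex. A subject has a covariate $x$ in a metric space $\mathcal X$ and an unobserved allocation $Z\in\Delta$. We observe $x$ and

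$$
Y(t)=\sum_{k=1}^K Z_k\{\mu_k(x,t)+\xi_k(t)\},\qquad t\in\mathcal T, \tag{1}
$$

abbreviated $Y=\mu(x)Z+\xi Z$. The index set $\mathcal T$ is arbitrary. A *model* $\theta=(\mu,\pi,\xi)$ has three components.

- The feature means $\mu_k(x,t)$ are continuous in $x$ for each $t$.
- The law $\pi_x$ of $Z$ given $x$ is weakly continuous in $x$.
- The process $\xi=(\xi_1,\dots,\xi_K)$ has mean zero and is independent of $(x,Z)$. Each $\xi_k(t)$ has a finite moment generating function near zero.

The joint law of $\xi$ is otherwise unrestricted. Measurement error is included by adding the same noise to every $\xi_k$. If $C^{(k,l)}$ denotes the cross-covariance of $\xi_k$ and $\xi_l$, the covariance of $\xi z$ is $V(z)=\sum_{k,l}z_kz_lC^{(k,l)}$. Marco et al. (2024b) take $\mu$ linear in $x$, $\xi$ Gaussian, and a Dirichlet prior on $Z$.

The *trajectory* of a subject is the function $x'\mapsto\mu(x')Z$. With $\bar z(x)=\mathbb E[Z\mid x]$, a cross-sectional difference in means splits as

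$$
\mathbb E[Y\mid x']-\mathbb E[Y\mid x]=\underbrace{\{\mu(x')-\mu(x)\}\bar z(x)}_{\text{development}}+\underbrace{\mu(x')\{\bar z(x')-\bar z(x)\}}_{\text{composition}}. \tag{2}
$$

### 2.2 Model Identifiability

Two models are *equivalent* if they give the same finite-dimensional laws of $Y$ given $x$, for every $x$. The *contrasts* at $x$ are the $d$ functions $\mu_k(x,\cdot)-\mu_K(x,\cdot)$, $k<K$. A model is *separable* if every vertex of $\Delta$ lies in the closure of $\bigcup_x\operatorname{supp}\pi_x$. Let $\mathcal A$ be the group of invertible $K\times K$ matrices with $\mathbf 1^\top A=\mathbf 1^\top$. We consider the following assumptions.

1. **Drift.** The contrasts at each $x$ are linearly independent. For every $L$, every nonempty open subset of $\mathcal X$ contains $L$ points whose $Ld$ contrasts are linearly independent.
2. **Spread.** For each $x$, no nonzero polynomial on $H$ vanishes on the support of $\pi_x$.
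3. **Distinct covariances.** The kernels $C^{(k,l)}+C^{(l,k)}$, $k\le l$, are linearly independent.

**Theorem 2.1.** *Let $\theta$ satisfy Assumptions 1 and 2, and let $\theta^*$ be any model with $K$ features.*

*(a) The models are equivalent if and only if there is a continuous map $A:\mathcal X\to\mathcal A$ such that, for every $x$,*

$$
\mu^*(x)=\mu(x)A(x),\qquad A(x)Z^*\sim\pi_x\ \text{ when }Z^*\sim\pi_x^*,\qquad \xi^*z=_d\xi A(x)z\ \text{ for all }z\in H. \tag{3}
$$

*(b) If $\theta$ also satisfies Assumption 3, any such map is constant. If in addition both models are separable, the constant is a permutation matrix.*

For $K=2$, Assumption 1 says that the contrast is never the zero function and is not, on any open set of covariates, a finite sum of products $f(x)g(t)$. It requires an infinite index set; a finite version appears in Section 3. Assumption 2 holds whenever $\pi_x$ has a nonzero absolutely continuous part. It extends the rank condition on the allocations in Marco et al. (2024b) from degree two to all degrees. Assumption 3 does not require uncorrelated features or covariances of high rank. The quantities of scientific interest do not require separability either.

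**Corollary 2.2.** *Under Assumptions 1–3, no model with fewer than $K$ features is equivalent to $\theta$. All equivalent models with $K$ features give the same two terms in (2), and the same conditional law of a subject's trajectory given $(x,Y)$.*

*If $\mathcal X$ is connected, Assumption 3 can be replaced by either of the following.*

*(i) $K=2$, and $\xi_1(t)\ne\xi_2(t)$ with positive probability for some $t$.*

*(ii) $\theta$ is separable, and only models whose allocation law does not depend on $x$ are considered.*

Some such condition is necessary. If $\xi_1=\dots=\xi_K$, as in a model with additive noise, every continuous $A(\cdot)$ with $A(x)^{-1}\Delta\subset\Delta$ yields an equivalent model through (3). Development and composition are then confounded. In particular, condition (i) is exact for two features.

### 2.3 Relationship to Linear Covariate Effects

Linear effects do not drift. The next result shows what can be said about the original specification without relying on Gaussianity. Let $\mathcal T$ have $P$ points, let $\mathcal X\subset\mathbb R^R$ have nonempty interior, and let $\mu$ be affine in $x$. Write the $P\times d$ matrix of contrasts as $M(x)=M_0+\sum_{r=1}^R x_rM_r$, and set

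$$
\rho=\max_{w\in\mathbb R^P}\operatorname{rank}\,[M_1^\top w,\dots,M_R^\top w].
$$

**Theorem 2.3.** *Suppose that $M_1$ has rank $d$, that $Z$ is Dirichlet and independent of $x$, and that $\xi$ is a nondegenerate Gaussian vector in $\mathbb R^{P\times K}$. Consider equivalent $K$-feature models with affine means, allocations independent of $x$, and otherwise arbitrary laws.*

*(a) Every such model satisfies the first two relations in (3) with a constant $A$.*

*(b) If $\rho=d$, it also satisfies the third. The conditional law of a trajectory given $(x,Y)$ is then identified.*

*(c) If $\rho<d$, there is such a model with the same feature means, the same Dirichlet law, and the same covariances and cross-covariances, in which $\mathbb E[Z\mid x,Y]$ is a different function of $Y$ for almost every $x$. The predicted slope of the subject's trajectory differs as well.*

With one covariate, $\rho=1$. Individual-level inference is then distribution-free for two features, as in the age-adjusted analysis of Marco et al. (2024b). For three or more features it depends on a distributional assumption that the data cannot confirm. Part (c) also shows that Assumption 1 cannot be dropped from Theorem 2.1.

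## 3 Structure Recovery

Now let $\mathcal T$ be a grid of $P$ points and let $\mathcal X$ be compact. Write $M(x)$ for the matrix of contrasts. Let $\mathcal E_n(\xi)$ be the span of the polynomials

$$
w\mapsto\mathbb E\prod_{k=1}^K(w^\top\xi_k)^{\alpha_k},\qquad |\alpha|\le n,\quad w\in\mathbb R^P.
$$

Its dimension is at most $\binom{K+n}{n}$, whatever the size of the grid. Set $L_n=2(n+2K)\binom{K+n}{n}$.

For a space $\mathcal E$ of polynomials in $w$, let $S(\mathcal E)$ be the sum of the column spaces of the quadratic forms in $\mathcal E$ that have rank at most $2d$. A $P\times d$ matrix $M$ is *transversal* to $\mathcal E$ if

- **(T1)** its columns are linearly independent modulo $S(\mathcal E)$, and
- **(T2)** no nonzero member of $\mathcal E$ vanishes on $\ker M^\top$.

Call $x$ *regular* if $M(x)$ is transversal to $\mathcal E_3(\xi)$. By Lemma S1, any collection of points with jointly independent contrasts contains fewer than $L_3$ irregular ones. If the features are Gaussian and every nontrivial combination of the kernels in Assumption 3 has rank above $2d$, every point with independent contrasts is regular.

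Let $\Theta$ be the class of $K$-feature models with $\sup_x\|\mu(x)\|\le B$ and $\mathbb E\|\xi\|^{12}\le B$. Let $h_\theta(x)$ list the conditional moments of $Y$ up to order six. For a compact set $\mathcal X_0\subset\mathcal X$, define

$$
\ell(\theta,\theta^*)=\inf_{A\in\mathcal A}\Big[\sup_{x\in\mathcal X_0}\Big\{\|\mu^*(x)-\mu(x)A\|+\big\|\mathbb E[(AZ^*)^{\otimes3}\mid x]-\mathbb E[Z^{\otimes3}\mid x]\big\|\Big\}+\sup_{z\in\Delta}\|V^*(z)-V(Az)\|\Big].
$$

One matrix $A$ must serve for all covariate values. Since allocations sum to one, their third moment tensor also determines their mean and covariance.

**Theorem 3.1.** *Let $\theta_0\in\Theta$ satisfy Assumptions 2 and 3, and suppose that some $L_6$ covariate values have jointly independent contrasts. Let $\mathcal X_0$ be a nonempty compact set of regular points. Then there are a neighborhood $\mathcal U\subset\Theta$ of $\theta_0$ and a constant $C$ such that*

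$$
\ell(\theta,\theta^*)\le C\sup_{x\in\mathcal X}\|h_\theta(x)-h_{\theta^*}(x)\|\qquad\text{for all }\theta\in\mathcal U,\ \theta^*\in\Theta .
$$

Neighborhoods refer to closeness of $\mu(x)$ and the first six moments of $\pi_x$, uniformly in $x$, and of the first three moments of $\xi$. The competitor $\theta^*$ need not be close to $\theta_0$. The theorem allows discrete covariates. It also covers linear models with enough covariates, such as a rich spline basis in age.

Suppose we observe $N$ independent copies of $(x,Y)$, where $x$ has a fixed density on $\mathcal X=[0,1]^R$ that is bounded away from zero and infinity. Let $\Theta_s\subset\Theta$ consist of the models for which $\mu$ and the first six moments of $\pi_x$ have Hölder norm of order $s>0$ at most $B$. Put $r_N=(\log N/N)^{s/(2s+R)}$.

**Theorem 3.2.** *There is an estimator $\hat\theta$, depending only on $K$, $B$ and $s$, such that under the conditions of Theorem 3.1, for some $C'<\infty$,*

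$$
\sup_{\theta\in\mathcal U\cap\Theta_s}\mathbb P_\theta\{\ell(\theta,\hat\theta)>C'r_N\}\to0 .
$$

*Conversely, suppose that $\mathcal X_0$ has nonempty interior, and that $\theta_0\in\Theta_s$ has Gaussian features, $V(z)$ positive definite on $\Delta$, and means of Hölder norm less than $B$. Then for some $c>0$,*

$$
\liminf_{N\to\infty}\ \inf_{\hat\theta}\ \sup_{\theta\in\mathcal U\cap\Theta_s}\mathbb P_\theta\{\ell(\theta,\hat\theta)>c\,r_N\}>0,
$$

*even for estimators that also observe every allocation.*

Several quantities do not depend on $A$ and inherit the rate $r_N$ on $\mathcal X_0$. They include both terms of (2) and the longitudinal covariance $\mu(x')\operatorname{Cov}(Z\mid x)\mu(x)^\top$. When $\operatorname{Cov}(Y\mid x)$ is uniformly nonsingular, they also include the coefficients of the best linear predictor of a subject's trajectory,

$$
\mu(x')\bar z(x)+\mu(x')\operatorname{Cov}(Z\mid x)\mu(x)^\top\operatorname{Cov}(Y\mid x)^{-1}\{Y-\mu(x)\bar z(x)\}.
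$$

If $\mathcal X$ is finite, the same construction with sample moments gives the rate $N^{-1/2}$.

## 4 The Case of a Moving Alpha Peak

Marco et al. (2024b) find one aperiodic feature and one alpha peak whose frequency rises with age. To represent this directly, let $\mathcal T=[6,14]$, let $x$ record age in an interval together with diagnosis, and take

$$
\mu_K(x,t)=\frac{a_K(x)}t,\qquad \mu_k(x,t)=\frac{a_k(x)}t+b_k(x)\exp\Big\{-\frac{(t-c_k(x))^2}{v_k(x)}\Big\}\quad(k<K).
$$

Suppose the coefficients are continuous, $b_k$ and $v_k$ are positive, the centers $c_k(x)$ are distinct at each $x$, and each center is strictly monotone in age within each group.

Gaussian peaks with distinct centers, together with $1/t$, are linearly independent on $\mathcal T$. Indeed, a linear relation would extend analytically to $(0,\infty)$, where its terms have different orders of decay. In any interval of ages we can choose points one at a time so that all their centers are distinct. Assumption 1 follows. Assumption 3 holds already for $\xi_k=\chi\phi_k+\text{white noise}$, with one nondegenerate score $\chi$ independent of the common noise and linearly independent $\phi_1,\dots,\phi_K$.

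For any allocation laws with densities, Theorem 2.1 then identifies individual trajectories among all $K$-feature models of the form (1). The peak shape is not used as a restriction on competitors. Furthermore, the same matrix $A$ applies to both diagnostic groups. Allocations can therefore be compared across groups even when the feature means are group-specific, a difficulty raised in Section 4.2 of Marco et al. (2024b).

## 5 Discussion

Individual-level inference from one curve per subject does not need Gaussian features, a parametric covariate effect, or a population whose composition is the same at every age. It is enough that the feature means drift, that the allocations are spread out, and that the features fluctuate in distinct ways that do not depend on the covariates. The last requirement is the substantive modeling assumption.

The results have three limitations. First, $L_6$ is a crude bound, and the constants are large when contrasts at different ages are nearly dependent. We make no claim about accuracy at the sample size of the EEG study. Second, the estimator minimizes a moment discrepancy, and we do not give an efficient algorithm for it. Third, the rates hold modulo the constant matrix $A$. Separability identifies that matrix, but we give no rate for estimating it or for estimating the full allocation law.

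---

# Supplemental Materials

Let $J$ be the $K\times d$ matrix with columns $\mathbf e_k-\mathbf e_K$, so that $M=\mu J$. At a fixed covariate value, write $\bar z=\mathbb EZ$, $Z-\bar z=JU$, $\Sigma=\operatorname{Cov}(U)$ and $\varepsilon=\xi Z$. Then

$$
Y-\mathbb EY=\varepsilon+MU,\qquad \mathbb E[\varepsilon\mid U]=0 .
$$

Because $\xi$ is independent of $Z$, the polynomial $w\mapsto\mathbb E[(w^\top\varepsilon)^jq(Z)]$ belongs to $\mathcal E_n(\xi)$ for every $j\le n$, every polynomial $q$, and every compactly supported law of $Z$. This is why the allocation law may vary freely with the covariates.

## S1 Separating Signal from Noise

**Lemma S1.** *Let $\mathcal E$ be a space of polynomials of degree at most $n$, of dimension $e$. If the columns of $M_1,\dots,M_L$ are jointly linearly independent, at most $(n+2d)e$ of these matrices fail to be transversal to $\mathcal E$. In particular, fewer than $L_n$ fail if $e\le2\binom{K+n}n$.*

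*Proof.* Among the quadratic forms in $\mathcal E$ of rank at most $2d$, choose a basis of their span. The column spaces of these forms span $S(\mathcal E)$, so $\dim S(\mathcal E)\le2de$. Each $M_j$ that fails (T1) has a nonzero vector of $S(\mathcal E)$ in its column space. These vectors are linearly independent, so at most $2de$ matrices fail (T1).

Extend the blocks of linear forms $b_j=M_j^\top w$ to a coordinate system on $\mathbb R^P$. Monomial coefficients in these coordinates span the dual of $\mathcal E$. Hence there are $e$ monomials whose coefficients determine a member of $\mathcal E$. Together they involve at most $ne$ blocks. For any other block, setting $b_j=0$ leaves those coefficients unchanged, so $M_j$ satisfies (T2). ∎

The next lemma is stated for sequences so that it gives both uniqueness and stability. Its first two steps are a transversality argument of the kind used in low-rank matrix decomposition (Chandrasekaran et al., 2011).

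**Lemma S2.** *Fix $n\ge2$. Consider a sequence of pairs $Y=\mu Z+\xi Z$ and $Y^*=\mu^*Z^*+\xi^*Z^*$ in $\mathbb R^P$, with the index suppressed. The allocations take values in $H$, and $\xi,\xi^*$ are centered and independent of their respective allocations. Assume the following.*

1. *$\mu,\mu^*,Z,Z^*,\mathbb E\|\xi\|^n$ and $\mathbb E\|\xi^*\|^n$ are uniformly bounded.*
2. *$M\to M_\infty$, $\Sigma\to\Sigma_\infty\succ0$, and $\mathcal E_n(\xi)+\mathcal E_n(\xi^*)\to\mathcal E$ in a Grassmannian, where $M_\infty$ is transversal to $\mathcal E$.*
3. *The moments of $Y$ and $Y^*$ up to order $n$ differ by at most $\delta$, where $\delta\to0$.*

*Then eventually there are $A\in\mathcal A$, with $A$ and $A^{-1}$ bounded, such that $\mu^*=\mu A+O(\delta)$ and the joint moments of $(\varepsilon,Z)$ and $(\varepsilon^*,AZ^*)$ up to order $n$ differ by $O(\delta)$.*

Constant sequences with $\delta=0$ are allowed and give exact equalities.

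*Proof.* **Step 1.** Let $D=\operatorname{Cov}(\varepsilon)-\operatorname{Cov}(\varepsilon^*)$. Its quadratic form lies in $\mathcal E_n(\xi)+\mathcal E_n(\xi^*)$, and

$$
M^*\Sigma^*M^{*\top}=M\Sigma M^\top+D+O(\delta). \tag{S1}
$$

Any limit point $D_\infty$ belongs to $\mathcal E$ and has rank at most $2d$, so its column space lies in $S(\mathcal E)$. By (T1), the symmetric matrix $M_\infty\Sigma_\infty M_\infty^\top+D_\infty$ has rank $d+\operatorname{rank}D_\infty$. By (S1) it has rank at most $d$. Therefore $D\to0$.

**Step 2.** The left side of (S1) converges to a matrix of rank $d$, and its factors are bounded. The $d$th singular values of $M^*$ and $\Sigma^*$ are thus bounded away from zero. Multiplying (S1) on the right by $M^*(M^{*\top}M^*)^{-1}(\Sigma^*)^{-1}$ gives

$$
M^*=MG+O(\|D\|+\delta),
$$

where $G$ and $G^{-1}$ are bounded. For a unit vector $w\in\ker M^\top$, equation (S1) now gives

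$$
w^\top Dw=O\{(\|D\|+\delta)^2+\delta\}.
$$

By (T2), restriction to $\ker M_\infty^\top$ is injective on $\mathcal E$. The corresponding restrictions along the sequence are therefore uniformly bounded below. Hence $\|D\|=O(\|D\|^2+\delta)$, and $D\to0$ implies $\|D\|=O(\delta)$. In particular, $M^*=MG+O(\delta)$.

**Step 3.** Consider polynomials $p(w,a)=\sum_{|\alpha|\le n}p_\alpha(w)a^\alpha$, with $a\in\mathbb R^d$ and all $p_\alpha\in\mathcal E$. We claim that the linear map $p\mapsto p(w,M_\infty^\top w)$ is injective on them.

Suppose $p\neq0$ is mapped to zero, and let $k$ be the smallest $|\alpha|$ with $p_\alpha\ne0$. Take $w_0\in\ker M_\infty^\top$ and $a\in\mathbb R^d$, and choose $w_1$ with $M_\infty^\top w_1=a$. Then

$$
0=p(w_0+\tau w_1,\tau a)=\tau^k\sum_{|\alpha|=k}p_\alpha(w_0)a^\alpha+O(\tau^{k+1}).
$$

Every $p_\alpha$ with $|\alpha|=k$ thus vanishes on $\ker M_\infty^\top$, contradicting (T2). This proves the claim. As before, the corresponding maps along the sequence are uniformly bounded below.

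For $j\le n$, apply this to

$$
p_j(w,a)=\mathbb E(w^\top\varepsilon+a^\top U)^j-\mathbb E(w^\top\varepsilon^*+a^\top GU^*)^j. \tag{S2}
$$

Its coefficients as a polynomial in $a$ lie in $\mathcal E_n(\xi)+\mathcal E_n(\xi^*)$. By Step 2 and the closeness of the central moments of $Y$ and $Y^*$, we have $p_j(w,M^\top w)=O(\delta)$ coefficientwise. Hence $p_j=O(\delta)$. The joint moments of $(\varepsilon,U)$ and $(\varepsilon^*,GU^*)$ up to order $n$ therefore differ by $O(\delta)$.

**Step 4.** Define $A$ by

$$
A\bar z^*=\bar z,\qquad AJ=JG. \tag{S3}
$$

The matrices $[\bar z,J]$ and $[\bar z^*,J]$ are bounded and have determinant $\pm1$. So $A\in\mathcal A$, and $A$ and $A^{-1}$ are bounded. We have $\mu A\bar z^*=\mathbb EY=\mu^*\bar z^*+O(\delta)$ and $\mu AJ=MG=\mu^*J+O(\delta)$, which gives $\mu^*=\mu A+O(\delta)$. Finally, $AZ^*=\bar z+JGU^*$, so Step 3 gives the assertion about moments. ∎

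## S2 Proofs of Theorem 2.1 and Corollary 2.2

*Proof of Theorem 2.1(a).* If (3) holds, conditioning on the allocation shows that the models are equivalent.

Conversely, assume equivalence. Fix $x$, an order $n\ge2$, and a finite grid $T_0\subset\mathcal T$ on which the contrasts at $x$ are independent. Every neighborhood of $x$ contains $L_n$ points whose contrasts are jointly independent on some finite grid $T\supset T_0$. By Lemma S1, one of these points, $x'$, has $M(x')$ transversal to $\mathcal E_n(\xi)+\mathcal E_n(\xi^*)$ on $T$. Assumption 2 gives $\Sigma\succ0$ at $x'$.

Lemma S2 with $\delta=0$ yields $A'\in\mathcal A$ with two properties on $T$, and hence on $T_0$. First, $\mu^*(x')=\mu(x')A'$. Second, given $x'$, the vectors $(\varepsilon,Z)$ and $(\varepsilon^*,A'Z^*)$ have the same moments up to order $n$.

Now shrink the neighborhood, so that $x'\to x$. On $T_0$, the matrix $\mu(x)$ with the row $\mathbf 1^\top$ appended has full column rank. By continuity, $A'$ converges to the unique solution $A(x)$ of

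$$
\mu^*(x)=\mu(x)A(x)\ \text{ on }T_0,\qquad \mathbf 1^\top A(x)=\mathbf 1^\top .
$$

Uniqueness shows that $A(x)$ does not depend on $n$ and is unchanged when $T_0$ is enlarged. The same full-rank system shows that it is continuous in $x$.

The moment identities pass to the limit because $\pi_x$ and $\pi^*_x$ are weakly continuous on the compact set $\Delta$. They hold for all $n$ and all sufficiently large $T_0$. Finite exponential moments then imply

$$
(\varepsilon,Z)=_d(\varepsilon^*,A(x)Z^*)\quad\text{given }x. \tag{S4}
$$

Since $\mathbb E[ZZ^\top\mid x]$ is nonsingular, $A(x)$ is invertible. This proves the first two relations in (3).

Condition on the second component of (S4). On any finite grid, $\xi z=_d\xi^*A(x)^{-1}z$ for $\pi_x$-almost every $z$. Each moment of either side is a polynomial in $z$. By Assumption 2 these polynomials agree on all of $H$, which gives the third relation. ∎

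*Proof of Theorem 2.1(b).* Let $\Gamma=A(x)A(x')^{-1}$. The third relation in (3) gives $V(\Gamma z)=V(z)$ on $H$. By Assumption 3, $(\Gamma z)(\Gamma z)^\top=zz^\top$. Multiplying by $\mathbf 1$ gives $\Gamma z=z$, so $A$ is constant.

The constant $A$ maps the closure of $\bigcup_x\operatorname{supp}\pi^*_x$ onto the closure of $\bigcup_x\operatorname{supp}\pi_x$. If both models are separable, taking convex hulls gives $A\Delta=\Delta$. Hence $A$ permutes the vertices. ∎

*Proof of Corollary 2.2.* A model with fewer features is a $K$-feature model whose allocations lie in a proper face of $\Delta$. This is incompatible with (3) and Assumption 2.

When $A$ is constant, $\mu^*(x')Z^*=\mu(x')AZ^*$ for all $x'$. By (S4), the joint law of $Y$ and the trajectory, given $x$, is the same in both models. So are the products $\mu(x')\bar z(x)$ that make up (2).

Under (i), the variance of $\xi(t)z$ is a polynomial of degree exactly two on the line $H$. It is preserved by $\Gamma$, which leaves two possibilities for $\Gamma$. Under (ii), $\Gamma$ preserves the common allocation law, and hence permutes the vertices of $\Delta$. In both cases the continuous map $A$ takes finitely many values, so it is constant on the connected space $\mathcal X$. ∎

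## S3 Proof of Theorem 2.3

**(a)** The central moments $\mathbb E\{w^\top(\varepsilon+M(x)U)\}^j$ are polynomials in $x$, so their coefficients agree in the two models. The coefficients of $x_1^j$ give $M_1U=_dM_1^*U^*$. The common covariance has rank $d$. Thus $M_1^*=M_1G$ for an invertible $G$, and $GU^*=_dU$.

For $r\in\{0,2,\dots,R\}$, put $\Lambda=M_r-M_r^*G^{-1}$. Compare the coefficients of $x_1^{j-1}x_r$, with the convention $x_0=1$. Since $\mathbb E[\varepsilon\mid U]=0$ in both models, we obtain $\mathbb E[(w^\top M_1U)^{j-1}w^\top\Lambda U]=0$ for all $j\ge1$. Consequently,

$$
\mathbb E[\exp(\tau w^\top M_1U)\,w^\top\Lambda U]=0\qquad\text{for all }\tau .
$$

Let $u$ be a vertex of the support of $U$. Since $M_1^\top$ is onto, $u$ uniquely maximizes $w^\top M_1U$ over that support for a nonempty open set of $w$. Normalizing and letting $\tau\to\infty$ gives $w^\top\Lambda u=0$ on this open set, so $\Lambda u=0$. The vertices span $\mathbb R^d$, and therefore $M^*(x)=M(x)G$. With $A$ defined by (S3), equality of the means gives $\mu^*=\mu A$, and $AZ^*=_dZ$.

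**(b)** The polynomials (S2) vanish on the image of the map

$$
(w,x)\mapsto(w,M(x)^\top w),\qquad (w,x)\in\mathbb R^{P+R}. \tag{S5}
$$

Its Jacobian has maximal rank $P+\rho$. If $\rho=d$, the image has nonempty interior, so all these polynomials are zero. This gives (S4), and the third relation follows as in the proof of Theorem 2.1(a).

**(c)** Perturbing a density by a differential operator is a familiar device in Cramér–Wold problems (Bélisle et al., 1997; see also Gaillac and Gautier, 2021). Here the perturbation must also keep $\xi$ independent of $Z$.

If $\rho<d$, the Jacobian criterion shows that the components of (S5) are algebraically dependent. Choose a nonzero polynomial $p$ of minimal degree $k$ with $p(w,M(x)^\top w)\equiv0$. It must depend on its second argument $a$. By minimality,

$$
\nabla_ap(w,M(x)^\top w)\not\equiv0. \tag{S6}
$$

Use coordinates $y=(z_1,\dots,z_d)$ on $\Delta$, and let $f$ be the Dirichlet density. Let $\chi$ be the Laplace transform of a smooth, compactly supported probability density on $\mathbb R^{P\times K}$. With $m=K(k+1)$, define

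$$
\psi_w(y)=w_1^m\,f(y)\,(z_1\cdots z_K)^{k+1}\chi(wz^\top),\qquad g(w,z)=f(y)^{-1}\,p(w,-\partial_y)\psi_w(y),
$$

where $w_1$ is the first coordinate of $w$. Extended by zero outside the simplex, $\psi_w$ is $k$ times continuously differentiable. Integration by parts gives

$$
\int e^{a^\top y}g(w,z)f(y)\,dy=p(w,a)\,\hat\psi_w(a),\qquad \hat\psi_w(a)=\int e^{a^\top y}\psi_w(y)\,dy. \tag{S7}
$$

Moreover, $\hat\psi_w(a)\ne0$ whenever $w_1\ne0$.

By the Leibniz rule, $g$ is a linear combination of terms $w^\alpha z^\beta(\partial^\kappa\chi)(wz^\top)$ with $|\alpha|\ge m\ge|\beta|$. On $H$,

$$
w^\alpha z^\beta=w^\alpha z^\beta(\mathbf 1^\top z)^{|\alpha|-|\beta|},
$$

which is a homogeneous polynomial of degree $|\alpha|$ in the entries of $wz^\top$. Polynomial multiples of derivatives of $\chi$ are Laplace transforms of smooth, compactly supported functions. Hence $g(w,z)=\hat q(wz^\top)$ for such a function $q$, whose Laplace transform $\hat q$ vanishes to order at least $m\ge3$ at the origin.

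Add $\tau q$ to the Gaussian density of $\xi$. For small $\tau\ne0$ the result is a probability density with the same mean and covariance. Keep $\mu$ and the Dirichlet law unchanged. By (S7), $\mathbb E[e^{w^\top Y}\mid x]$ changes by

$$
\tau e^{w^\top\mu_K(x)}p(w,a)\hat\psi_w(a)=0,\qquad a=M(x)^\top w .
$$

The models are therefore equivalent. Differentiating (S7) in $a$ shows that $\mathbb E[(Z_1,\dots,Z_d)^\top e^{w^\top Y}\mid x]$ changes by

$$
\tau e^{w^\top\mu_K(x)}\nabla_ap(w,a)\hat\psi_w(a).
$$

By (S6), for almost every $x$ this is nonzero for some $w$. Thus $\mathbb E[Z\mid x,Y]$ changes. The slope of a trajectory in the first covariate is a constant plus $M_1(Z_1,\dots,Z_d)^\top$. Since $M_1$ is injective, its conditional expectation changes too. ∎

## S4 Proof of Theorem 3.1

If the theorem fails, there are $\theta_m\to\theta_0$ and $\theta_m^*\in\Theta$ with $\ell(\theta_m,\theta^*_m)>m\delta_m$, where $\delta_m=\sup_x\|h_{\theta_m}(x)-h_{\theta^*_m}(x)\|$. The loss is bounded, as seen by taking $A=I$, so $\delta_m\to0$. We show that $\ell=O(\delta)$ along a subsequence, which is a contradiction. The index $m$ is suppressed where possible.

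**Step 1: the moments of the features.** Pass to a subsequence on which $\mathcal E_6(\xi)+\mathcal E_6(\xi^*)$ has constant dimension and converges to some $\mathcal E$. By Lemma S1, at one of the $L_6$ given covariate values the contrast matrix of $\theta_0$ is transversal to $\mathcal E$. Apply Lemma S2 there with $n=6$ to obtain $A$.

At every covariate value, replace $(\mu^*,Z^*,\xi^*)$ by $(\mu^*A^{-1},AZ^*,\xi^*A^{-1})$. This leaves $Y^*$ unchanged and keeps all quantities bounded. The new allocations lie in a bounded subset of $H$.

For $r=2,3$, let $c_r(z)=\mathbb E(\xi z)^{\otimes r}$, a homogeneous polynomial of degree $r$ in $z$. Its coefficients solve the linear system

$$
\mathbb E[c_r(Z)Z^\alpha]=\mathbb E[\varepsilon^{\otimes r}Z^\alpha],\qquad|\alpha|=r,
$$

at the chosen covariate value. The system involves only moments of order at most six, which agree in the two models up to $O(\delta)$. Its Gram matrix converges to a nonsingular limit by Assumption 2. Writing $\gamma=(c_2,c_3)$, we conclude that

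$$
\gamma^*=\gamma+O(\delta). \tag{S8}
$$

Since $c_2=V$, this controls the covariance term of the loss.

**Step 2: one regular point, with the feature law known.** Write $\lambda=(\mu,\mathbb EZ^{\otimes3})$. The second component ranges in the affine space of symmetric tensors whose entries sum to one. The first three moments of $Y$ form a polynomial map $\Phi(\gamma,\lambda)$. Let $\gamma_0$ and $\lambda_0$ be the values for $\theta_0$ at a regular point $x$.

We claim that, for any sequence $\lambda'$ arising from bounded means $\mu'$ and bounded allocations $Z'\in H$,

$$
\delta':=\|\Phi(\gamma_0,\lambda')-\Phi(\gamma_0,\lambda_0)\|\to0\quad\Longrightarrow\quad\|\lambda'-\lambda_0\|=O(\delta'). \tag{S9}
$$

Apply Lemma S2 with $n=3$, using the process $\xi$ of $\theta_0$ in both models. It gives $A'$ such that $\mu'=\mu_0(x)A'+O(\delta')$ and

$$
\mathbb E[V_0(Z)\otimes Z]=\mathbb E[V_0(Z')\otimes A'Z']+O(\delta'),
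$$

where $Z$ has the allocation law of $\theta_0$ at $x$. By Assumption 3,

$$
\mathbb E[Z\otimes Z\otimes Z]=\mathbb E[Z'\otimes Z'\otimes A'Z']+O(\delta').
$$

Summing over the third index gives $\mathbb EZZ^\top=\mathbb EZ'Z'^\top+O(\delta')$. Summing over the first gives $\mathbb EZZ^\top=(\mathbb EZ'Z'^\top)A'^\top+O(\delta')$. Since $\mathbb EZZ^\top$ is nonsingular, $A'=I+O(\delta')$, and (S9) follows.

Every $\lambda'$ near $\lambda_0$ arises in this way. To see this, reweight the law of $Z$ by $1+q$, where $q$ is a small cubic polynomial of mean zero, and use the nonsingularity of the Gram matrix. Therefore (S9) also shows that $\partial_\lambda\Phi(\gamma_0,\lambda_0)$ is injective.

**Step 3: uniformity.** Let $x_m\in\mathcal X_0$ maximize $\|\lambda^*(x)-\lambda(x)\|$. Pass to a subsequence with $x_m\to x\in\mathcal X_0$, and evaluate $\lambda$ and $\lambda^*$ at $x_m$. Then $\lambda\to\lambda_0$, and $\gamma,\gamma^*\to\gamma_0$ by (S8). Since $\Phi(\gamma^*,\lambda^*)-\Phi(\gamma,\lambda)=O(\delta)$, it follows that $\Phi(\gamma_0,\lambda^*)\to\Phi(\gamma_0,\lambda_0)$. By (S9), $\lambda^*\to\lambda_0$.

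Injectivity and continuity of the derivative now give constants $c,C>0$ with

$$
\|\Phi(\gamma^*,\lambda^*)-\Phi(\gamma,\lambda)\|\ge c\|\lambda^*-\lambda\|-C\|\gamma^*-\gamma\|
$$

for all large $m$. Together with (S8), this yields $\|\lambda^*-\lambda\|=O(\delta)$. Undoing the bounded change of coordinates gives $\ell=O(\delta)$. ∎

## S5 Proof of Theorem 3.2

**Upper bound.** On $\Theta_s$, the function $h_\theta$ has uniformly bounded Hölder norm. The monomials of $Y$ of degree at most six have uniformly bounded conditional variances. We estimate $h_\theta$ by piecewise polynomial regression, combined with the median device of Nemirovsky and Yudin (1983).

Partition $[0,1]^R$ into cubes of side $b\asymp(\log N/N)^{1/(2s+R)}$. Split the sample into $\lceil16\log N\rceil$ blocks of nearly equal size. In each cube and block, regress each monomial of $Y$ on the polynomials in $x$ of degree less than $s$, with the cube rescaled to unit size.

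The expected number of observations in each regression is of order $Nb^R/\log N\asymp b^{-2s}$. The Taylor remainder of $h_\theta$ on a cube is $O(b^s)$. By Chebyshev's inequality, for large $N$, the following event has probability at least $3/4$: the empirical Gram matrix is well conditioned, and all fitted coefficients are within $Cb^s$ of the Taylor coefficients.

Take coefficientwise medians over the blocks. By Hoeffding's inequality, the bound fails for a given cube with probability at most $N^{-2}$. A union bound over the cubes gives an estimator $\hat h$ with $\sup_x\|\hat h-h_\theta\|\le Cr_N$, with probability tending to one uniformly on $\Theta_s$.

Choose a sequence of models in $\Theta$ whose moment functions are dense in $\{h_\theta:\theta\in\Theta\}$ for the supremum norm. Let $\hat\theta$ be the first one whose distance to $\hat h$ is within $1/N$ of the infimum. Then

$$
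\sup_x\|h_{\hat\theta}-h_\theta\|\le2\sup_x\|\hat h-h_\theta\|+1/N,
$$

and Theorem 3.1 gives the result.

**Lower bound.** This is the classical construction of Stone (1982). The mean function of any model $\theta^*$ differs from that of $\theta\in\Theta$ by at most $C\ell(\theta,\theta^*)$ on $\mathcal X_0$. It therefore suffices to prove the bound for estimating $\mathbb E[Y\mid x]$.

Place $n_0\asymp b^{-R}$ disjoint cubes of side $b$ in $\mathcal X_0$. For each cube, perturb $\theta_0$ by adding to every feature the same smooth bump of height $\kappa b^s$, supported on that cube. For small $\kappa$ and large $N$, these models lie in $\mathcal U\cap\Theta_s$. Their mean functions are separated by order $\kappa r_N$ in the supremum norm.

Given $(x,Z)$, the response is Gaussian with covariance bounded below. The Kullback–Leibler divergence of each perturbed model from $\theta_0$, for $N$ copies of $(x,Z,Y)$, is thus at most

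$$
CN\kappa^2b^{2s+R}\le C''\kappa^2\log N .
$$

For small $\kappa$ this is at most $\tfrac12\log n_0$. By Fano's inequality, every test among the $n_0$ models has maximal error probability at least $\tfrac12-\log2/\log n_0$. The lower bound follows. ∎
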